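# Asymptotically optimal strategies for networked control with limited lookahead on random planning trees

Claude

*Autonomous unpublished manuscript*

Abstract— **We consider a controller that predicts $d$ steps ahead and sends sequences of discrete actions to a deterministic plant over a network. For large $d$ and every transmission period $\tau\le d$, we determine how much expected return the best such controller loses. We use the classical average-case model of planning: distinct action sequences reach distinct states, rewards are bounded and i.i.d. across states, and the largest reward value is rare. The discount factor is within $d^{-3}$ of one, or the criterion is the long-run average. The smallest loss per step is**

$$\frac1\theta\,\min_{\ell\in\{\tau,2\tau,\dots\},\ \ell\le d}\ \frac1\ell\,\ln\frac{d^{3/2}}{d-\ell+1}+O\Big(\frac{\ln\ln d}{d}\Big),$$

**where $\theta$ depends only on the reward distribution. To leading order, no triggering rule loses less than $\ln d/(2\theta d)$, and a self-triggered strategy attains this limit with one transmission every $(1-o(1))d$ steps. Sending full plans of fixed length loses three times as much. The optimal loss is not monotone in the period: for instance, period $d/2$ loses asymptotically $1.8$ times as much as period $0.9d$.**

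## I. Introduction

A predictive controller can spare a communication network by sending several actions in each packet. Buşoniu, Postoyan and Daafouz [1], [2] developed this idea for nonlinear networked control systems (NCS) with general rewards, using optimistic planning [3]. They gave a clock-triggered strategy, called COP, and a self-triggered one, both with near-optimality bounds. They also showed by two examples that sending a shorter part of each plan can either raise or lower the return. The number of applied actions is known to affect worst-case bounds in predictive control [4], and experiments show an effect even with exact predictions [5].

Three questions remain. How well can *any* controller with a given prediction depth perform? How much communication does it need? Is the irregular effect of the sequence length a defect of one planner, or a property of the problem?

We answer these questions for trees with independent random rewards, the average-case model of planning studied by Karp and Pearl [6]. The main result is a formula for the optimal loss at every transmission period. Its lower bound covers all controllers with lookahead $d$, with unlimited memory, computation and randomization. Its upper bound is attained by an algorithm that does not know the reward distribution. The formula shows that transmitting at every step is, to leading order, no better than transmitting about once per horizon. It also shows that the phenomenon found in [1] persists on average and for the best possible controller.

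Earlier work on random trees mostly concerns the number of nodes examined [6]–[8], or the number retained at each depth [9]. For limited lookahead, Pemberton and Korf [10] observed that moving toward the best frontier node is not optimal. The closest mathematical results concern branching random walks. The best sequence of length exactly $d$ falls short of linear growth by about $\frac{3}{2\theta}\ln d$ [11], [12]. Hu and Shi [12] discovered that at exceptional lengths the shortfall is only $\frac1{2\theta}\ln d$, and Aïdékon and Shi [13] found such lengths by a second-moment argument. Our algorithms exploit these lengths, and Lemma 6 adapts that argument to windows of varying width. Those results concern a single unconditioned tree. They do not limit a controller that replans, because such a controller can steer into atypically good subtrees. Our main new step is a converse that allows for this.

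Section II gives the model and the probabilistic background. Section III presents the algorithms and the results, Section IV contains the proofs, and Section V concludes.

## II. Background

### A. Optimal control problem

The plant is $x_{k+1}=f(x_k,u_k)$, with initial state $x_0$ and a finite action set $U$ of size $M\ge2$. Each transition earns the reward $\rho(x_k,u_k)$. The return is

$$V=\sum_{k\ge0}\gamma^k\rho(x_k,u_k),\qquad \gamma\in(0,1),$$

and $V^*$ is its supremum over all action sequences. The reward function is drawn at random once, before control begins.

*Assumption 1:*

(i) Distinct finite action sequences lead from $x_0$ to distinct states.

(ii) The reward vectors $(\rho(x,u))_{u\in U}$ at these states are independent copies of a random vector $(R_u)_{u\in U}\in[0,1]^M$.

(iii) If $\bar R$ is the essential supremum of $\max_uR_u$, then $\sum_u\mathbb P(R_u=\bar R)<1$. □

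The rewards of different actions at one state may be dependent and have different distributions. Part (iii) holds for all continuously distributed rewards.

Let $\Lambda(t)=\ln\mathbb E\sum_ue^{tR_u}$. As $t$ goes from $0$ to $\infty$, the function $t\Lambda'(t)-\Lambda(t)$ increases strictly from $-\ln M$ to $-\ln\sum_u\mathbb P(R_u=\bar R)>0$. It therefore has a unique positive zero $\theta$. Set

$$\rho^*=\Lambda(\theta)/\theta=\Lambda'(\theta)\in[0,1].\tag{1}$$

This is the best reward per step achievable with unlimited lookahead.

*Example 1: Uniform rewards.* Take $x_{k+1}=2x_k+u_k$ with $x_0=0$ and $U=\{1,2\}$. Every nonnegative integer is reached by exactly one sequence. If all rewards are independent and uniform on $[0,1]$, Assumption 1 holds with $\theta\approx5.26$ and $\rho^*\approx0.815$. □

### B. Planning tree

We identify finite action sequences with the nodes of an $M$-ary tree. A node $v$ has depth $|v|$, prefixes $v_j$ of length $j$, and children $vu$. It counts as its own descendant. The *score* of $v$ is

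$$S(v)=\theta\,\big(\text{sum of the rewards along }v\ -\ \rho^*|v|\big),$$

and its *weight* is $e^{S(v)}$. Scores change by at most $\theta$ per step. Let $\mathcal F_n$ be the $\sigma$-field generated by the rewards along all sequences of length at most $n$.

By (1), $\mathbb E\sum_ue^{S(u)}=1$ and $\mathbb E\sum_uS(u)e^{S(u)}=0$. Hence, for any $\mathcal F_n$-measurable set of nodes at depth $n$, the total weight of their descendants at depth $t\ge n$ is a martingale in $t$. We also have the standard *many-to-one identity* [14]: for measurable $F\ge0$,

$$\mathbb E\sum_{|v|=k}e^{S(v)}F\big(S(v_1),\dots,S(v_k)\big)=\mathbb E\,F(\xi_1,\dots,\xi_k).\tag{2}$$

Here $\xi$ is a random walk from $0$, whose step distribution is defined by the case $k=1$. Its steps have mean zero and positive variance, and lie in an interval of length $\theta$.

### C. Random walk estimates

Throughout, $c$ and $C$ are positive constants that depend only on the distribution of $(R_u)$ and may change from line to line. We use two known estimates for centered random walks with finite positive variance. They appear, with the signs reversed, in [13, Sec. 2].

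*Lemma 2:* (i) For all $k\ge0$ and $a,b\ge0$,

$$\mathbb P\Big(\max_{j\le k}\xi_j\le a,\ \xi_k\ge a-b\Big)\le\frac{C(1+a)(1+b)^2}{(k+1)^{3/2}}.$$

(ii) There is a constant $h>0$ such that, for all large $k$ and all $0\le y\le\sqrt k$,

$$\mathbb P\Big(\max_{j\le k/2}\xi_j\le0,\ \max_{k/2<j\le k}\xi_j\le-y,\ \xi_k\ge-y-h\Big)\ge ck^{-3/2}.\qquad\square$$

## III. Limited lookahead in networked control systems

### A. Setting

As in [1], the controller sends action sequences to a buffer at the actuator. It has *lookahead* $d$ if its decisions at time $t$ use no rewards beyond depth $t+d$.

For $1\le\tau\le d$, let $\Pi(d,\tau)$ be the class of controllers that, at each time $i\tau$, choose the next $\tau$ actions as a measurable function of the rewards in $\mathcal F_{i\tau+d}$ and of an independent random seed. They may know $\gamma$ and the reward distribution. COP with target depth $d-1$, whose tree reaches depth $d$, belongs to this class when it sends subsequences of length $\tau$. Every controller with lookahead $d$ belongs to $\Pi(d,1)$, whatever its triggering rule.

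We measure near-optimality by the expected loss per step,

$$\mathcal R(\pi)=(1-\gamma)\,\mathbb E[V^*-V^\pi],\qquad \mathcal R^*(d,\tau)=\inf_{\pi\in\Pi(d,\tau)}\mathcal R(\pi),$$

where $V^\pi$ is the return of controller $\pi$. We write $L=\ln d$ and $\delta_d=(\ln L)/d$, and define

$$g(d,\tau)=\min_{\ell\in\{\tau,2\tau,\dots\},\ \ell\le d}\ \frac1\ell\ln\frac{d^{3/2}}{d-\ell+1}.\tag{3}$$

The logarithm lies between $L/2$ and $3L/2$, and the largest admissible $\ell$ exceeds $d/2$. Consequently,

$$\frac L{2d}\le g(d,\tau)\le\frac{3L}d,\quad\text{and every minimizer satisfies }\ell\ge d/6.\tag{4}$$

### B. Algorithms

Both strategies use a planner that compares sequences of *different* lengths by their average reward.

**Algorithm 1** Select$(x,n,s)$

1. The *candidates* are the sequences from $x$ with length between $n$ and $n+s$.
2. Rank them by average reward per step, breaking ties in a fixed order.
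3. Call a candidate $w$ a *leader* if it outranks every candidate that is not a descendant of $w$.
4. Return the shortest leader.

The top-ranked candidate is a leader. Of any two leaders, one is a prefix of the other, since otherwise each would outrank the other. The output is therefore well defined. Taking the shortest leader makes the choice independent of the rewards that follow it.

When $\rho^*$ is known, the search can be *pruned*. A sequence of length $j$ from $x$ is then discarded, with all its descendants, if its total reward is below $j\rho^*-2\sqrt{dL}$. If no candidate remains, a fixed sequence of length $n+s$ is returned.

The clock-triggered strategy stores a plan and extends it from its endpoint once every $\ell$ steps.

**Algorithm 2** Clock-triggered strategy

Input: lookahead $d$, period $\tau$

1. Let $\ell$ attain the minimum in (3), let $s=\min\{d-\ell,\lfloor d/L\rfloor\}$, and let $w$ be the empty sequence.
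2. At each time $t=0,\tau,2\tau,\dots$:
   - if $\ell$ divides $t$, append to $w$ the output of Select$(x,\,t+\ell-|w|,\,s)$, where $x$ is the state reached by $w$;
   - send the actions of $w$ for times $t,\dots,t+\tau-1$.

A call at time $t$ searches to depth $t+\ell+s\le t+d$ and leaves $t+\ell\le|w|\le t+\ell+s$. So enough actions are always available, and the strategy belongs to $\Pi(d,\tau)$.

The self-triggered strategy transmits when its plan ends.

**Algorithm 3** Self-triggered strategy

Input: lookahead $d$

1. Let $s=\lfloor d/L\rfloor$.
2. Repeat: measure the state $x$, send $w=$ Select$(x,d-s,s)$, and wait $|w|$ steps.

### C. Analysis

In the next two theorems, $C$ and $d_0$ depend only on the distribution of $(R_u)$.

*Theorem 3:* Let Assumption 1 hold, and let $d\ge d_0$, $1\le\tau\le d$ and $1-d^{-3}\le\gamma<1$.

(i) Every $\pi\in\Pi(d,\tau)$ satisfies $\mathcal R(\pi)\ge g(d,\tau)/\theta-C\delta_d$.

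(ii) Algorithm 2, with or without pruning, satisfies $\mathcal R\le g(d,\tau)/\theta+C\delta_d$.

(iii) With pruning, each call of Select expands at most $d\exp(2\theta\sqrt{d\ln d})$ nodes in expectation. □

By (4), the error term is of smaller order than $g(d,\tau)$, uniformly in $\tau$. Part (iii) shows that an exhaustive search, with about $M^d$ nodes, is not needed. We now leave the transmission instants free.

*Theorem 4:* Let Assumption 1 hold, and let $d\ge d_0$ and $1-d^{-3}\le\gamma<1$. Every controller with lookahead $d$ satisfies

$$\mathcal R\ge\frac{\ln d}{2\theta d}-C\delta_d.$$

Algorithm 3, with or without pruning, satisfies

$$\mathcal R\le\frac{\ln d}{2\theta d}+C\delta_d,$$

and all its transmission intervals are at least $d(1-1/\ln d)$. With pruning, it obeys the bound of Theorem 3(iii). □

Both theorems also hold for the long-run average loss, defined as the upper or lower limit of $\rho^*-\frac1T\mathbb E\sum_{k<T}\rho(x_k,u_k)$.

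A controller that sends only actions it has simulated must transmit at least once every $d$ steps. Algorithm 3 thus attains, to leading order, both the least communication of such controllers and the least loss of all controllers with lookahead $d$. The next result gives the price of a fixed period.

*Corollary 5:* Let Assumption 1 hold, and let $d\to\infty$ with $1-d^{-3}\le\gamma<1$. The ratio $\mathcal R^*(d,\tau)/\mathcal R^*(d,1)$ converges to:

(i) $1$, if $\tau/d\to0$;

(ii) $1/(\alpha\lfloor1/\alpha\rfloor)$, if $\tau/d\to\alpha\in(0,1)$ and $1/\alpha$ is not an integer;

(iii) $\min\{3-2\beta,\ m/(m-1)\}$, if $d-m\tau+1=d^{\beta+o(1)}$ for a fixed integer $m\ge1$ and $\beta\in[0,1)$. For $m=1$ the second entry is $+\infty$. □

The mechanism is as follows. The score along a good trajectory must return close to a common level at least once per horizon. If such a return may occur at any of $s+1$ depths, it costs about $\frac32\ln d-\ln(s+1)$. A controller that makes one return per $\ell$ steps has $d-\ell+1$ depths to choose from, and the clock forces $\ell$ to be a multiple of $\tau$.

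*Example 2: Shortening the period can help or hurt.* Corollary 5 gives the following limits, where $d$ runs through multiples of $100$.

| $\tau$ | $d$ | $d-\lfloor\sqrt d\rfloor$ | $0.9d$ | $0.6d$ | $0.5d$ | $0.45d$ | $0.35d$ | $1$ |
|---|---|---|---|---|---|---|---|---|
| ratio | $3$ | $2$ | $10/9$ | $5/3$ | $2$ | $10/9$ | $10/7$ | $1$ |

Moving from period $d$ to $0.9d$ divides the optimal loss by $2.7$. Moving on to $0.5d$ multiplies it by $1.8$. □

The period $d-1$ also has ratio $3$, so COP with full sequences loses asymptotically at least three times as much as Algorithm 3. A factor of three also appears in the comparison of periodic and event-based control by Åström and Bernhardsson [15], where it comes from reacting to disturbances. Here it comes from the freedom to choose where a plan ends. Indeed, Algorithm 2 with the tuned period $d-\lfloor d/L\rfloor$ also has limiting ratio $1$.

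## IV. Proofs

We take $d$ large throughout and write $g=g(d,\tau)$. The first $T$ applied actions form the node $z_T$. Pruning removes a node when its score, relative to the root of the search, is below $-B$, where $B=2\theta\sqrt{dL}$.

### A. Performance of the algorithms

*Lemma 6:* Let $n\ge d/8$, $0\le s\le d/L$ and $n+s\le d$, and put $y=\ln\big(d^{3/2}/(s+1)\big)$. With probability at least $cL^{-4}$, some node $v$ has $n\le|v|\le n+s$, $S(v)\ge-y-h$, and all its prefix scores at least $-B/2$. □

*Proof:* Call $v$ *good* if it has these properties and, in addition, $S(v_j)\le0$ for all $j$ and $S(v_j)\le-y$ for $j>|v|/2$. Let $N$ be the number of good nodes. Note that $L/2\le y\le3L/2$.

Hoeffding's maximal inequality gives $\mathbb P(\min_{j\le d}\xi_j<-B/2)\le d^{-2}$. By (2) and Lemma 2(ii),

$$\mathbb EN\ge(s+1)e^y\big(cd^{-3/2}-d^{-2}\big)\ge c.$$

For the second moment, let $N(w)$ count the good descendants of $w$. Fix $w$ of depth $j\le n+s$. We define $H(w)$ so that it bounds both $\mathbf 1\{w\text{ good}\}$ and each $\mathbb E[N(wu)\mid\mathcal F_{j+1}]$. If a prefix of $w$ has positive score, take $H(w)=0$. Otherwise there are two cases.

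*Case $j\le3n/4$.* The node $w$ is not good, and its good descendants are at least $n/4$ steps away. Apply (2) below $wu$, and Lemma 2(i) with the barrier at score $0$ and $b=y+h$. The conditional mean is at most

$$C(s+1)\,e^{S(w)+y}\,(1+|S(w)|)\,L^2d^{-3/2}.$$

So we take $H(w)=CL^2(1+|S(w)|)e^{S(w)}$. By (2), and by Lemma 2(i) summed over unit intervals of values of $\xi_j$,

$$\mathbb E\sum_{|w|=j}H(w)^2\le CL^4\,\mathbb E\Big[(1+|\xi_j|)^2e^{\xi_j};\ \max_{i\le j}\xi_i\le0\Big]\le\frac{CL^4}{(j+1)^{3/2}}.$$

*Case $j>3n/4$.* Since $s\le n/2$, the path to a good node stays at or below $-y$ from depth $j$ on. Put $\Delta=-y-S(w)$, and take $H(w)=0$ if $\Delta<0$. Otherwise (2) and Lemma 2(i), with the barrier at $-y$ and $b=h$, allow us to take

$$H(w)=C\,t_j(1+\Delta)e^{-\Delta},\qquad t_j=\sum_{k=\max\{n,j\}}^{n+s}(k-j+1)^{-3/2}.$$

This also bounds the indicator, because a good $w$ has $t_j\ge1$ and $\Delta\le h$. We have $t_j\le3$ and $\sum_jt_j\le3(s+1)$. Since $e^{-S(w)}=e^{y+\Delta}$,

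$$\mathbb E\sum_{|w|=j}H(w)^2\le Ct_je^y\sum_{b\ge1}(1+b)^2e^{-b}\,\mathbb P\Big(\max_{i\le j}\xi_i\le0,\ \xi_j\ge-y-b\Big)\le\frac{CL^2t_j}{s+1}.$$

Now group the ordered pairs of good nodes by their last common ancestor $w$. Given $\mathcal F_{|w|+1}$, the variables $N(wu)$, $u\in U$, are independent. So $w$ contributes at most $(M+1)^2H(w)^2$ in conditional mean. Summing the two cases over $j$ gives $\mathbb EN^2\le CL^4$. Hence $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge cL^{-4}$. ■

*Lemma 7:* Let $n\ge d/7$, $0\le s\le d/L$ and $n+s\le d$. Let $w$ be the output of Select$(x_0,n,s)$, with or without pruning. The tree below $w$ has the law of the whole tree and is independent of $(w,S(w))$. Moreover,

$$\mathbb ES(w)\ge-\ln\frac{d^{3/2}}{s+1}-C\ln L.\qquad\square$$

*Proof:* A fixed node $v$ is the shortest leader exactly when it is a leader and none of its proper prefixes is. These conditions involve only paths to nodes that are not proper descendants of $v$. They do not depend on the reward vectors at $v$ or below it. The same holds for the event that the default sequence is returned, since that sequence has length $n+s$. This proves the first claim.

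Let $k=O(\ln L)$ be the least integer with $M^{k-1}\ge L^6$. Apply Lemma 6, with $n-k$ in place of $n$, below every node of depth $k$. Each first action receives at least $L^6$ independent trials. Thus, with probability at least $1-2e^{-cL^2}\ge1-1/d$, there are two candidates with different first actions and scores at least $-y'$, where $y'=y+h+\theta k$. They survive pruning because $\theta k\le B/2$.

One of them is not a descendant of $w$, so $w$ outranks it. Ranking by average reward is the same as ranking by $S(v)/|v|$. Therefore

$$S(w)\ge-y'(1+s/n)\ge-y-C\ln L,$$

where we used $s/n\le7/L$. On the remaining event, $S(w)\ge-\theta d$. ■

By Lemma 7 and induction, every call of Select in Algorithms 2 and 3 runs on a tree with the original law, independent of the earlier outputs and their scores. The expected total weight at each depth of this tree is $1$. So each depth has at most $e^B$ unpruned nodes in expectation, which proves the computation bounds.

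*Proposition 8:* For all $T\ge0$, Algorithms 2 and 3 satisfy, respectively,

$$\mathbb ES(z_T)\ge-(g+C\delta_d)T-Cd,\qquad \mathbb ES(z_T)\ge-\Big(\frac L{2d}+C\delta_d\Big)T-Cd.\qquad\square$$

*Proof:* In Algorithm 2, every call has $\ell-s\le n\le\ell$, so Lemma 7 applies by (4). Since $s+1\ge(d-\ell+1)/L$, each call adds at least $-g\ell-C\ln L$ to the expected score of the plan. After $\lfloor T/\ell\rfloor$ calls, the length of the plan is within $d$ of $T$, so its score is within $\theta d$ of $S(z_T)$. The first bound follows because $\ell\ge d/6$.

In Algorithm 3, the lengths and scores of the successive sequences form i.i.d. pairs. The mean score is at least $-L/2-C\ln L$. The number of calls needed to reach depth $T$ is a stopping time bounded by $\lceil T/(d-s)\rceil$. Wald's identity and $1/(d-s)\le(1+2/L)/d$ give the second bound. ■

### B. A bound for all controllers

After the transmission at time $j\tau$, the controller is committed to the node $z_{(j+1)\tau}$. It has seen the descendants of that node only at the depths in the *window*

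$$J_j=\{(j+1)\tau,\dots,n_j\},\qquad n_j=j\tau+d.$$

We will show that paths which stay low throughout a window carry negligible weight, whichever node the controller commits to. We first bound the weight of the paths that rise in every window. Put

$$m=\lfloor d/\tau\rfloor,\qquad K=\lceil dL/\tau\rceil,\qquad a=L^3.$$

*Lemma 9:* Start the walk $\xi$ at time $d$ from any value. The probability that $\xi_t\le a$ for all $d\le t\le n_K$, and that each of $J_m,\dots,J_K$ contains a time $t$ with $\xi_t\ge-a$, is at most $\exp(-gK\tau+CL\ln L)$. □

*Proof: Step 1: bounds on $g$.* For every multiple $\ell\le d$ of $\tau$,

$$e^{g\ell}\le\frac{d^{3/2}}{d-\ell+1},\qquad\text{and}\qquad e^{g\ell}\le4\sqrt\ell\quad\text{if }\ell\le d/2.\tag{5}$$

The first bound follows from (3). For the second, let $\ell'$ be the largest multiple of $\tau$ not exceeding $d/2$. Then $\ell'>d/4$, so $e^{g\ell'}\le2\sqrt d\le4\sqrt{\ell'}$. The claim follows because $\ln(4\sqrt x)/x$ decreases for $x\ge1$.

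*Step 2: a summation inequality.* Let $\iota(t)=\lfloor t/\tau\rfloor$, and call the times with a common value of $\iota$ a *cell*. Put

$$\eta(t)=(\iota(t)+1)\tau-t\in\{1,\dots,\tau\},\qquad\varphi(t)=\sqrt{\tau/\eta(t)}\in[1,\sqrt d].$$

On each cell, $\varphi$ is increasing and has mean at most $2$. Its sum over the first $k$ points of a cell is therefore at most $2k$. For $q\in J_{\iota(p)}$, define

$$G(p,q)=(q-p)^{-3/2}\,e^{g\tau(\iota(q)-\iota(p))}.$$

We claim that for every $p$ lying in some window,

$$\sum_{q\in J_{\iota(p)}}G(p,q)\varphi(q)\le CL\,\varphi(p).\tag{6}$$

The window $J_{\iota(p)}$ meets the cells $\iota(p)+j$ for $1\le j\le m$. With $\ell=j\tau$, it contains the first $k_j=\min\{\tau,d-\ell+1\}$ points of such a cell. Suppose that $q-p\ge\ell/2$ at all these points. Their contribution to (6) is then at most $Ck_j\ell^{-3/2}e^{g\ell}$. By (5), this is at most $C/j$ when $\ell\le d/2$, and at most $C/(m-j+1)$ when $\ell>d/2$. These bounds sum to at most $CL$.

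The condition $q-p\ge\ell/2$ always holds for $j\ge2$. It also holds for $j=1$ if $d-\tau+1<\tau/2$, because then every window, and hence $p$, lies in the first half of a cell.

It remains to treat $j=1$ when $d-\tau+1\ge\tau/2$. In this case (5) gives $e^{g\tau}\le C\sqrt\tau$. Points of the next cell with $\eta(q)\ge\tau/2$ have $\varphi(q)\le\sqrt2$ and $q-p\ge\eta(p)$. The other points have $q-p>\tau/2$. Hence

$$\sum_{q:\ \iota(q)=\iota(p)+1}(q-p)^{-3/2}\varphi(q)\le C\eta(p)^{-1/2}+C\tau^{-1/2}\le C\tau^{-1/2}\varphi(p).$$

This proves (6).

*Step 3: summing over contacts.* Call $t$ a *contact* if $\xi_t\ge-a$. On the event of the lemma, let $p_0$ be the last contact in $J_m$. While $\iota(p_k)\le K$, let $p_{k+1}$ be the last contact in $J_{\iota(p_k)}$. The indices $\iota(p_k)$ increase strictly, so the construction stops at some $p_\nu$ with $\iota(p_\nu)>K$. Since $m<\iota(p_0)\le2m$,

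$$\tau\big(\iota(p_\nu)-\iota(p_0)\big)\ge K\tau-2d.\tag{7}$$

The contact $p_{k+2}$ comes after the last contact of $J_{\iota(p_k)}$, so it lies beyond that window. Thus $\iota(p_{k+2})\ge\iota(p_k)+m$. As $m\tau>d/2$, we get $\nu\le2K/m+2\le5L$.

Fix times $p_0<\dots<p_\nu$. By the Markov property and Lemma 2(i), the probability that they are all contacts and that the walk stays at or below $a$ is at most

$$\prod_{k<\nu}Ca^3(p_{k+1}-p_k)^{-3/2}.$$

Let $P$ be the probability in the lemma. A union bound over the sequences that the construction can produce, together with (7), gives

$$e^{gK\tau}P\le e^{2gd}\sum_{\nu\le5L}\ \sum_{p_0,\dots,p_\nu}\ \prod_{k<\nu}Ca^3G(p_k,p_{k+1}).$$

Insert the factor $\varphi(p_\nu)\ge1$ and apply (6) $\nu$ times. There are at most $d$ choices of $p_0$, and $gd\le3L$. The right side is therefore at most

$$e^{6L}d^{3/2}(5L+1)(Ca^3L)^{5L}\le e^{CL\ln L}.\qquad\blacksquare$$

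*Proposition 10:* Every controller in $\Pi(d,\tau)$ satisfies, for all $T\ge0$,

$$\mathbb ES(z_T)\le-(g-C\delta_d)T+CL^2.\qquad\square$$

*Proof:* Condition on the random seed. Let $A_i$ be the set of descendants of $z_{(i+1)\tau}$ at depth $n_i$, and let $Y_i$ be its total weight. Both are $\mathcal F_{n_i}$-measurable. Every node of $A_{i+1}$ descends from a node of $A_i$. Hence $(Y_i)$ is a positive supermartingale, with $\mathbb EY_0\le1$. For $T\ge n_i$, the node $z_T$ also descends from $A_i$, so $\mathbb E[e^{S(z_T)}\mid\mathcal F_{n_i}]\le Y_i$. Jensen's inequality gives

$$\mathbb ES(z_T)\le\mathbb E\ln Y_i\qquad(T\ge n_i).\tag{8}$$

We will prove that

$$\mathbb E\big[\ln(Y_{i+K}/Y_i)\mid\mathcal F_{n_i}\big]\le-gK\tau+CL\ln L.\tag{9}$$

The argument is the same for each $i$, so we write it for $i=0$. Condition on $\mathcal F_d$ and subtract $\ln Y_0$ from all scores, so that $Y_0=1$. Until (9) is proved, all nodes considered are descendants of $A_0$. Their expected total weight at each depth $t\ge d$ is $1$.

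*Splitting the weight.* Let $E$ be the event that some node has score above $a$. The maximal inequality for the weight martingale gives $\mathbb P(E)\le e^{-a}$. Say that a node is *low in window $j$* if all its prefixes with depth in $J_j$ have score below $-a$. Outside $E$,

$$Y_K\le X+\sum_{j=m}^KX_j.$$

Here $X_j$ is the weight of the nodes of $A_K$ that are low in window $j$. The term $X$ is the weight of all nodes at depth $n_K$ whose paths stay at or below $a$ from depth $d$ on, and which are low in none of the windows $m,\dots,K$. Applying (2) below each node of $A_0$, and then Lemma 9, gives

$$\mathbb EX\le\varepsilon:=\exp(-gK\tau+CL\ln L).$$

*The low nodes.* Fix $m\le j\le K$, so that $(j+1)\tau>d$. For a node $v$ at depth $(j+1)\tau$, let $W(v)$ be the weight of its descendants at depth $n_j$ that are low in window $j$. The controller commits to a single such $v$, using only $\mathcal F_{n_j}$. Therefore

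$$\mathbb E[X_j\mid\mathcal F_{n_j}]\le W(z_{(j+1)\tau})\le\Big(\sum_vW(v)^2\Big)^{1/2}.\tag{10}$$

The right side does not involve the controller's choice.

Expand $\sum_vW(v)^2$ as a sum over pairs of nodes, grouped by their last common ancestor $w$. A contributing $w$ has $|w|\in J_j$ and $S(w)<-a$. If $|w|=n_j$, it contributes at most $e^{2S(w)}$. Otherwise, by independence of the subtrees of its children, its mean contribution given $\mathcal F_{|w|+1}$ is at most $(\sum_ue^{S(wu)})^2\le Ce^{2S(w)}$. In both cases this is at most $Ce^{-a}e^{S(w)}$. The window has at most $d$ depths, so $\mathbb E\sum_vW(v)^2\le Cde^{-a}$. By (10),

$$\mathbb EX_j\le(Cde^{-a})^{1/2}.$$

*Proof of (9).* We have $a=L^3$, whereas $\ln(1/\varepsilon)\le3L(L+1)$ and $K\le dL+1$. For large $d$ it follows that $\mathbb E[Y_K;E^c]\le2\varepsilon$ and $\mathbb P(E)\le\varepsilon$. Using $\ln x\le\sqrt x$, the Cauchy–Schwarz inequality and $\mathbb EY_K\le1$,

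$$\mathbb E\ln\frac{Y_K}\varepsilon\le\sqrt{\frac{\mathbb E[Y_K;E^c]}\varepsilon}+\sqrt{\frac{\mathbb P(E)\,\mathbb EY_K}\varepsilon}\le\sqrt2+1.$$

This proves (9).

*Conclusion.* For $T\ge d$, put $k=\lfloor(T-d)/(K\tau)\rfloor$. Inequalities (8) and (9), with $\mathbb E\ln Y_0\le0$, give

$$\mathbb ES(z_T)\le-kgK\tau+CkL\ln L.$$

The claim follows from $dL\le K\tau\le d(L+1)$ and $g\le3L/d$. For $T<d$, Jensen's inequality gives $\mathbb ES(z_T)\le0$, which suffices. ■

### C. Proofs of Theorems 3 and 4 and Corollary 5

Dividing Propositions 8 and 10 by $\theta T$ gives the bounds for the long-run average loss. For the discounted loss, summation by parts shows that any action sequence $z$ has

$$\theta\big(\rho^*-(1-\gamma)V\big)=-(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}S(z_T).\tag{11}$$

Under this averaging, a bound $b_1T+b_2$ on $-\mathbb ES(z_T)$ becomes $b_1+(1-\gamma)b_2$. Since $1-\gamma\le d^{-3}$, the additive terms in Propositions 8 and 10 contribute $O(d^{-2})$.

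We must still compare $V^*$ with $\rho^*$. Jensen's inequality gives $\mathbb E\max_{|v|=T}S(v)\le0$, so (11) yields $(1-\gamma)\mathbb EV^*\le\rho^*$. Conversely, $V^*$ is at least the return of Algorithm 3 with lookahead $D=\lceil d^{3/2}\rceil$. By Proposition 8 and (11),

$$0\le\rho^*-(1-\gamma)\mathbb EV^*\le C\frac{\ln D}D+CD(1-\gamma)\le\frac Cd.$$

Theorem 3(i) now follows from Proposition 10. The upper bounds in both theorems follow from Proposition 8, and the computation bounds were proved after Lemma 7. The lower bound of Theorem 4 is the case $\tau=1$ of Theorem 3(i), combined with (4). The transmission intervals of Algorithm 3 are at least $d-\lfloor d/L\rfloor$ by construction.

By the two theorems, the ratio in Corollary 5 equals $(1+o(1))\,2d\,g(d,\tau)/L$. In case (i), use (4) and take for $\ell$ the largest multiple of $\tau$ not exceeding $d-d/L$. In the other cases $\tau/d$ has a positive limit $\alpha$, so (3) has boundedly many terms. After multiplication by $2d/L$, the term $\ell=j\tau$ with $j\alpha<1$ tends to $1/(j\alpha)$. In case (iii), $\alpha=1/m$, and the remaining term $\ell=m\tau$ tends to $3-2\beta$. Taking the minimum proves the corollary. ■

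## V. Conclusions

For planning trees with i.i.d. bounded reward vectors whose largest value is rare, and with discount close to one, we have found the optimal loss of networked control with lookahead $d$, to leading order and for every period $\tau\le d$. One transmission per $(1-o(1))d$ steps achieves the best leading-order loss, provided the planner can choose where its plans end. Under a fixed period, the loss depends on how the multiples of that period fit into the horizon. This is why shorter sequences can be better or worse, even for an optimal controller.

The relative error in these results is $O(\ln\ln d/\ln d)$, so the limiting ratios need not be accurate at small depths. We have not determined the term of order $\ln\ln d/d$. Plants whose trajectories merge, rewards correlated across states, and disturbances are outside the model and remain to be studied.
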